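# Minimax regret for multi-criterion contextual bandits with arbitrary models and criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits in which the loss of an arm is an arbitrary bounded function of the unknown model. The loss need be neither observed nor continuous. This covers constraints, ranked relaxation of constraints, risk measures and feasibility flags. We introduce a quantity that refers to no policy, the *deception value*. For every class of $N$ models with $K$ arms, it determines the minimax regret over horizon $T$ up to a factor $O(K^2\log N\log(NT))$, when contexts may be chosen adaptively. One algorithm, which needs no tuning, attains this value up to such a factor at every model and on every context sequence. As a consequence, we determine which trade-offs between criteria and between instances are achievable. For constrained bandits, the number of arms can be replaced by a dimension, at the price of an additive term of order $\sqrt T$, so the characterization also covers combinatorial and linearly correlated arms.

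**Keywords:** multi-criterion bandits · constrained bandits · contextual bandits · minimax regret

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses an arm and sees a sample from its unknown distribution. Most of the theory ranks arms by their means. Applications often rank them in other ways. A treatment should be effective subject to a cap on side effects, and a portfolio should be profitable subject to a cap on risk.

Kagrecha, Nair and Jagannathan (2020) formulated such problems as *constrained* MABs. The optimal arm minimizes one attribute subject to constraints on the others. If no arm is feasible, the constraints are relaxed in a given order. For unrelated arms, they showed that an optimistic algorithm has logarithmic regret, and that regret conflicts with feasibility identification. They proposed contextual, combinatorial and correlated versions as the next problems to study.

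These versions are difficult because the loss is discontinuous. An imperceptible change in one arm can make it feasible, and so make another arm very suboptimal. The learner cannot measure its own loss. Moreover, there are several regrets to balance.

We solve these problems up to the factors stated in the abstract, without any assumption on the form of the loss. The answer is the deception value $W_T$. Informally, it is the largest loss that a collection of decoy models can impose before any of them can be told apart from the truth. For the minimax regret $R_T^*$, we prove
$$\frac{W_T}{128K}\;\le\;R_T^*\;\le\;48K\log_2(4N)\log(2NT)\,(1+W_T).$$

The upper bound comes from an algorithm that spends about equally on all arms, at prices set by the models that have fared worst so far. If its regret is large, its own weights form a collection of decoys. The lower bound comes from a thinning argument. The environment withholds each context with a probability that offsets any extra exploration the learner would do there. No policy can then learn much more per unit of loss than the algorithm does.

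Section 2 gives the formulation, Section 3 the algorithm, and Section 4 the lower bound. Section 5 sharpens the results for constrained bandits, and Section 6 gives examples. The proofs are in the appendices.

**Related literature:** For unrelated arms, Chen, Gangrade and Saligrama (2022) studied the larger of the suboptimality and infeasibility gaps, which is the loss we use in Section 5. Constraints with contexts and general function classes have been treated through the eluder dimension (Sridharan and Yoo, 2024; Pacchiano, Ghavamzadeh and Bartlett, 2025) and through regression oracles (Hu, Simchi-Levi and Azizan, 2025; Sarkar and Sinha, 2026; Pandit, Ganguly and Ghosh, 2026). These works give guarantees for particular benchmarks, often assuming a known safe action or a feasibility margin. Balagopalan et al. (2026) treat contextual partial monitoring. Our question is the optimal regret of each individual class, under each loss.

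The closest general theory is that of the decision-estimation coefficient (Foster, Kakade, Qian and Rakhlin, 2021; Foster, Golowich and Han, 2023; Chen and Rakhlin, 2025). Its sharpest regret results concern the maximization of an observed reward, and they too leave a gap that depends on $\log N$. For unobserved rewards and unrestricted action sets, Foster, Foster, Golowich and Rakhlin (2023) showed that further gaps are unavoidable. Section 6 shows that, already with two arms and one constraint, no quantity that inspects one context at a time can determine the regret.

Several of our tools are borrowed. Exponential weights on accumulated loads, with doubling, come from online load balancing (Aspnes et al., 1997). The sampling rule is a relative of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Its extension to many arms uses optimal designs, as in Zhu et al. (2022) and Agarwal et al. (2024). The confidence sets are standard (see Zhang, 2006). The dimension in Section 5 is a one-sided variant of the eluder dimension (Russo and Van Roy, 2013). Lower bounds built on such sequences appear in Helmbold, Littlestone and Long (2000) and in Foster, Rakhlin, Simchi-Levi and Xu (2021).

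## 2 Problem formulation

There are $K$ arms and a set $\mathcal X$ of contexts, which we take countable to avoid questions of measurability. The learner knows a class $\Theta$ of $N$ models. A model $\theta$ assigns to each context $x$ and arm $k$ an observation law $\nu_\theta(x,k)$ and a loss $\ell_\theta(x,k)\in[0,1]$. Both are arbitrary.

In round $t$, the environment presents a context $x_t$. The policy draws an arm $k_t$ from a distribution determined by the history and $x_t$. It then observes a sample from $\nu_\theta(x_t,k_t)$, where $\theta\in\Theta$ is the true model. The environment may randomize, and may use the policy and the history. With a single context it has no choice to make, and the problem is an ordinary bandit with correlated arms.

For a distribution $p$ on arms, we write $f(x,p)=\sum_kp(k)f(x,k)$.

**Regret:** The minimax regret is
$$R_T^*=\inf_{\text{policies}}\ \sup_{\theta,\ \text{environments}}\ \mathbb E_\theta\sum_{t=1}^T\ell_\theta(x_t,k_t).$$

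**Design number:** We measure evidence by the squared Hellinger distance
$$H_{\theta,h}(x,k)=1-\int\sqrt{d\nu_\theta(x,k)\,d\nu_h(x,k)}\ \in[0,1].$$
Fix $\kappa\ge1$ with the following property. For every context $x$ and every $c:[K]\to(0,\infty)$, there is a distribution $\mu$ on arms, called a *design*, such that
$$\max_k\frac{H_{\theta,h}(x,k)}{c(k)}\le\kappa\sum_k\mu(k)\frac{H_{\theta,h}(x,k)}{c(k)}\qquad\text{for all }\theta,h\in\Theta.\tag{1}$$
The uniform design always gives $\kappa=K$. Smaller values appear in Section 5.

**Deception value:** Fix a model $\theta$ and contexts $x_{1:T}=(x_1,\dots,x_T)$. A *decoy* is a pair $(h,\sigma)\in\Theta\times[T]$. It is *active* in rounds $t\le\sigma$. Given a probability distribution $w$ on decoys, write
$$\langle f\rangle_t=\sum_{(h,\sigma):\,\sigma\ge t}w(h,\sigma)f(h),\qquad c_t(k)=\langle\ell_h(x_t,k)\rangle_t .$$
We call $c_t(k)$ the *cost* of arm $k$.

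A *scheme* consists of such a $w$ and of *tolls* $u_1,\dots,u_T$ with $0\le u_t\le\min_kc_t(k)$, such that every decoy in the support of $w$ satisfies
$$\sum_{t\le\sigma}I_t(h)\le1,\qquad\text{where } I_t(h)=u_t\max_k\frac{H_{\theta,h}(x_t,k)}{c_t(k)}.\tag{2}$$
Here $I_t(h)=0$ if $u_t=0$. The *value* of the scheme is $\sum_tu_t$. The deception value $W(\theta,x_{1:T})$ is the supremum of the values of all schemes, and
$$W_T=\sup_{\theta,\,x_{1:T}}W(\theta,x_{1:T}).$$

The ratio $H/c$ is the evidence against $h$ that an arm buys per unit of cost. The definition says that a learner must spend at least $u_t$ in round $t$, and that spending this much exposes no active decoy.

## 3 Regret minimization

The algorithm, *inverse cost weighting* (ICW), keeps a set $\Theta_t$ of plausible models. It raises the weight of a model whenever its play is bad according to that model. Let $\mathcal L_t(h)$ be the likelihood under $h$ of the observations made before round $t$.

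**Algorithm 1: ICW, with failure probability $\alpha\in(0,1]$**

Set $\beta=\log(2N/\alpha)$, $\Theta_1=\Theta$, $\eta=1$, and $v(h)=1/N$ for all $h$. In round $t=1,2,\dots$:

1. Compute $\hat c_t(k)=\sum_{h\in\Theta_t}v(h)\ell_h(x_t,k)$. Let $b_t$ minimize it, and put $\hat c_t^*=\hat c_t(b_t)$.
2. If $\hat c_t^*=0$, let $p_t$ be the point mass at $b_t$. Otherwise take a design $\mu_t$ for $(x_t,\hat c_t)$. Let $p_t$ give each arm $k$ the mass $\mu_t(k)\,\hat c_t^*/\hat c_t(k)$, and add the remaining mass to $b_t$.
3. Play $k_t\sim p_t$.
4. Multiply $v(h)$ by $1+\eta\,\ell_h(x_t,p_t)$ for each $h\in\Theta_t$. If now $\sum_{h\in\Theta}v(h)>2$, halve $\eta$ and reset all weights to $1/N$.
5. Set $\Theta_{t+1}=\{h\in\Theta_t:\mathcal L_{t+1}(h)\ge e^{-\beta}\max_{h'\in\Theta}\mathcal L_{t+1}(h')\}$.

**Theorem 1.** *For every true model $\theta$ and every environment, with probability at least $1-\alpha$, ICW satisfies*
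$$\sum_{t=1}^T\ell_\theta(x_t,p_t)\le\log_2(4N)\,\bigl(1+48\kappa\beta\,W(\theta,x_{1:T})\bigr)\qquad\text{for all }T.$$

Two features of this bound are worth noting.

- It involves only the true model and the contexts that actually arrived. ICW needs to know neither $T$ nor the deception value.
- The same algorithm serves every loss and every kind of feedback. With the uniform design, a round takes $O(NK)$ operations.

## 4 Information theoretic lower bounds

Every scheme can be turned into an environment that is hard for a given policy.

**Theorem 2.** *Consider a scheme of value $U$ for $(\theta,x_{1:T})$, and any policy. There are a decoy $(h,\sigma)$ of the scheme and an environment that begins by presenting a subsequence of $x_{1:T}$, such that the expected loss under $h$ on this subsequence is at least $U/(128K)$.*

The proof counts only losses incurred while the history under $h$ is close in law to the history under $\theta$. Thus ICW is nearly minimax *locally*, at every model and context sequence at once. Taking $\alpha=1/T$ gives the global statement.

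**Corollary 1.** *Let $\Gamma_N=48\kappa\log_2(4N)\log(2NT)$. For every class and every loss,*
$$\frac{W_T}{128K}\le R_T^*\le\Gamma_N(1+W_T).$$

We turn to trade-offs. Suppose there are $M$ losses $\ell^1,\dots,\ell^M$ with values in $[0,1]$. These may be the suboptimality, infeasibility and constraint regrets of Kagrecha et al. (2020). They may also count the two kinds of error of a feasibility flag issued in each round, if the flag is regarded as part of the arm.

Give each loss a budget $B_r(\theta)\ge1$, which may depend on the model. Let $\Lambda(B)$ be the infimum of the factors $\lambda$ for which some policy keeps the $r$-th expected cumulative loss at most $\lambda B_r(\theta)$, for all $r$, all $\theta$ and all environments.

By definition, $\Lambda(B)$ is the minimax regret of the class $\Theta\times[M]$ in which $(\theta,r)$ has the laws of $\theta$ and the loss $\ell^r_\theta/B_r(\theta)$. Let $W_T^B$ be the deception value of that class.

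**Corollary 2.** *For all budgets,*
$$\frac{W_T^B}{128K}\le\Lambda(B)\le\Gamma_{NM}(1+W_T^B).$$
*In particular, if any policy meets the budgets, then ICW, run on the enlarged class, meets all of them within the factor $129K\,\Gamma_{NM}$.*

The characterization has two further consequences.

- A minimax guarantee in expectation can always be turned into one with high probability, although the learner cannot observe its loss. This follows from Theorem 1 and $W_T\le128KR_T^*$.
- Up to our factors, feedback matters only through pairwise Hellinger distances. If these shrink by a factor of at most $\lambda\ge1$, then $W_T$ grows by a factor of at most $\lambda$, as one sees by rescaling the tolls.

Some polynomial dependence on $K$ and $\log N$ is unavoidable for any quantity built from these distances.

**Proposition 1.** *There are two problems with identical losses and identical distances $H_{\theta,h}$ whose minimax regrets are at most $1$ and at least $(K-1)/2$. There is also such a pair with two arms and minimax regrets at most $2$ and at least $\frac12\log_2N$.*

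## 5 General framework for constrained bandits

**Formulation:** Each law has attributes $g_0,\dots,g_m\in[0,1]$, where $m\ge1$. Write $g_i^h(x,k)=g_i(\nu_h(x,k))$. The objective is $g_0$. The constraints $g_i\le\tau_i$, with $\tau_i\in[0,1]$, become more important as $i$ increases.

The *benchmark* of model $h$ at context $x$ is a pair $(j,y)$. Here $j\in\{0,\dots,m\}$ is the least index such that some arm satisfies all constraints $i>j$, and $y$ is the least value of $g_j$ among those arms. Minimality of $j$ gives $y>\tau_j$ whenever $j\ge1$. The *constrained loss* is
$$\ell_h(x,k)=\max\Bigl\{0,\ g_j^h(x,k)-y,\ \max_{i>j}\bigl(g_i^h(x,k)-\tau_i\bigr)\Bigr\}.\tag{3}$$
It vanishes exactly on the arms that are optimal in the sense of Kagrecha et al. (2020), for feasible and infeasible contexts alike.

We keep their assumption on the attributes. There is $a>0$ such that each $g_i$ has estimators, based on $n$ samples, with
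$$\mathbb P(|\hat g_{i,n}-g_i|\ge\Delta)\le2e^{-an\Delta^2}$$
for all $n$, all $\Delta>0$ and all laws in the class. Put $A=1+8/a$.

**Combinatorial and correlated arms:** For this loss, the factor $K$ can be removed from the lower bound.

**Theorem 3.** *For the constrained loss, with any number of arms and constraints,*
$$\frac{W_T-8\sqrt{AT}}{768\log(T+1)}\le R_T^*\le\Gamma_N(1+W_T).$$

So $R_T^*+\sqrt{AT}$ and $W_T+\sqrt{AT}$ agree up to $\kappa$ and logarithms. The design number can be small even when there are exponentially many arms (Appendix A.3).

- Suppose arms are subsets of $n$ base arms, and a pull reveals an independent sample from each member. Then one can take $\kappa=n$.
- Suppose observations are Gaussian in $\mathbb R^{m+1}$ with identity covariance, and their means lie in $[0,1]^{m+1}$ and are linear in known features $\phi(x,k)\in\mathbb R^n$. Then one can take $\kappa=n(m+9)/8$.

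**Evaluating the deception value:** For $0<\varepsilon\le\delta$, let $d(\varepsilon,\delta)$ be the supremum of the lengths $n$ for which there are a constraint $i$, models $\theta,h_1,\dots,h_n$, and context–arm pairs $z_1,\dots,z_n$ (repetitions allowed) such that, for every $r\le n$,
$$g_i^\theta(z_r)\ge\tau_i+\varepsilon,\qquad g_i^{h_r}(z_r)\le\tau_i,\qquad\sum_{s\le r}\bigl(g_i^{h_r}(z_s)-g_i^\theta(z_s)\bigr)^2\le\delta^2.\tag{4}$$
Each $z_r$ is infeasible under $\theta$, but feasible under a model that nearly agrees with $\theta$ so far. Define
$$Q_T=\sup_{0<\varepsilon\le\delta}\ \min\Bigl\{T\varepsilon,\ \frac{\varepsilon\,d(\varepsilon,\delta)}{\delta^2},\ \frac{\sqrt{T\varepsilon}}{\delta}\Bigr\}.$$

An *admission problem* has one constraint and two arms, whose attributes are observed with independent standard Gaussian noise. Rejecting has $(g_0,g_1)=(1,0)$. Admitting has $(g_0,g_1)=(0,g(x))$, where $g$ belongs to an arbitrary given class.

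**Theorem 4.** *For the constrained loss,*
$$W_T\le4\sqrt{AT}+180A\,m^{3/2}\log_2^4(16T)\,Q_T.$$
*For every admission problem, $W_T\ge(Q_T-1)/8$.*

The objective does not enter $Q_T$, so any growth of $W_T$ beyond order $\sqrt T$ is due to the constraints. Outside admission problems, $W_T$ may be smaller than $Q_T$, because a cheap arm may be informative about a risky one. Theorem 3 covers that case too.

## 6 Examples

Since $\delta\ge\varepsilon$, we always have $Q_T\le\sup_\varepsilon\min\{T\varepsilon,\sqrt{T/\varepsilon}\}=T^{2/3}$. The following admission problems show the range of possible rates, which we state up to powers of $\log T$.

**One exceptional context.** Take $n\le T^{1/3}$ contexts, $\tau_1=0$ and $\varepsilon=\sqrt{n/T}$. Let $g$ equal $\varepsilon$ except on at most one context, where it is $0$.

Then $d(\varepsilon,\varepsilon)\ge n$. Also $d(\varepsilon',\delta)\le n\delta^2/\varepsilon'^2$ for every $\varepsilon'$, because (4) lets no context occur more than $\delta^2/\varepsilon'^2$ times. Hence $Q_T=\sqrt{nT}$, and this is the minimax regret. There are only $n+1$ models, yet every exponent in $[1/2,2/3]$ occurs.

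Now take $n=\lfloor T^{1/3}\rfloor$ and compare this problem with its restriction to one context. At each context the two problems offer the same possible laws and losses. Their regrets are $T^{2/3}$ and at most $\sqrt T$, so no per-context coefficient can describe both.

**A hinge constraint.** Let $\tau_1=1/2$ and $g(x)=1/2+b-(x-y)_+$, where $x,y,b$ are multiples of $1/(2T)$ in $[0,1/2]$. For $\varepsilon$ on this grid, take the reference parameters $(b,y)=(\varepsilon,1/2)$, the contexts $r\varepsilon$, and the alternatives $(\varepsilon,(r-1)\varepsilon)$. This gives $d(\varepsilon,\varepsilon)\ge\lfloor1/(2\varepsilon)\rfloor$. Choosing $\varepsilon$ of order $T^{-1/3}$ shows that this two-parameter class has minimax regret $T^{2/3}$.

## 7 Concluding remarks

One quantity and one algorithm describe the attainable regret of multi-criterion bandits, for all finite classes and all losses. When $K$ and $\log N$ are $T^{o(1)}$, the exponent of $T$ in $1+R_T^*$ is determined exactly. For the constrained loss, $\kappa$ replaces $K$ in this statement for exponents above $1/2$.

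The results have limits. The powers of $K$ and $\log N$ may not be the best possible. The lower bounds let the environment choose contexts adaptively, so independent contexts may allow smaller regret. ICW enumerates the class. Finally, for infinite classes we extend only the bound through $Q_T$ (Appendix A.6).

## A Upper bounds

### A.1 Confidence sets

Under the true model $\theta$, for each $h$, both
$$\frac{\mathcal L_t(h)}{\mathcal L_t(\theta)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_t(h)}{\mathcal L_t(\theta)}}\ \exp\Bigl(\sum_{s<t}H_{\theta,h}(x_s,p_s)\Bigr)$$
are nonnegative supermartingales starting at $1$. For the second, condition on the history and $x_t$. The square root of the next likelihood ratio then has mean $1-H_{\theta,h}(x_t,p_t)\le e^{-H_{\theta,h}(x_t,p_t)}$.

By Ville's inequality, each process ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. So with probability at least $1-2Ne^{-\beta}=1-\alpha$, none of them does. We work on this event in A.2.

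The first process shows that $\theta\in\Theta_t$ for all $t$. If $h\in\Theta_t$, then $\mathcal L_t(h)\ge e^{-\beta}\mathcal L_t(\theta)$. The second process and $H\le1$ then give
$$\sum_{s\le t}H_{\theta,h}(x_s,p_s)\le\tfrac32\beta+1\le3\beta,\tag{5}$$
where we used $\beta\ge\log2$.

### A.2 Proof of Theorem 1

Step 2 of the algorithm and (1) imply
$$\sum_kp_t(k)\hat c_t(k)\le2\hat c_t^*,\qquad\hat c_t^*\max_k\frac{H_{\theta,h}(x_t,k)}{\hat c_t(k)}\le\kappa H_{\theta,h}(x_t,p_t),\tag{6}$$
the second inequality whenever $\hat c_t^*>0$.

Fix $T$. A *stage* is a maximal interval of rounds in $[T]$ that use the same $\eta$. It is *complete* if it ends with a reset. Let $v_t$ denote the weights at the start of round $t$. They sum to at most $2$, and are nondecreasing within a stage.

*Each stage has bounded loss.* In a stage, the weight of $\theta$ starts at $1/N$ and is updated in every round. It is at most $4$ after the last update, because $\eta\ell\le1$. Since $1+y\ge2^y$ on $[0,1]$,
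$$\sum_{t\in\text{stage}}\ell_\theta(x_t,p_t)\le\frac{\log_2(4N)}{\eta}.\tag{7}$$

*A complete stage yields a scheme.* By (6), round $t$ raises the total weight by at most $2\eta\hat c_t^*$. Over a complete stage the total rises by more than $1$. Hence
$$\sum_{t\in\text{stage}}\hat c_t^*>\frac1{2\eta}.$$

Let $t'$ be the last round of the stage, and put $\sigma_h=\max\{t\le T:h\in\Theta_t\}$. Give the decoy $(h,\sigma_h)$ probability proportional to $v_{t'}(h)$. The sets $\Theta_t$ are nested, so this decoy is active in round $t$ exactly when $h\in\Theta_t$. Its probability is at least $v_t(h)/2$ for every $t$ in the stage. Therefore $c_t\ge\hat c_t/2$ throughout the stage.

Set $u_t=\hat c_t^*/(6\kappa\beta)$ in the stage and $u_t=0$ elsewhere. Then $u_t\le\min_kc_t(k)$. By (6),
$$I_t(h)\le\frac{H_{\theta,h}(x_t,p_t)}{3\beta},$$
so (5) with $t=\sigma_h$ gives (2). We have built a scheme, and hence
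$$W(\theta,x_{1:T})\ge\frac1{12\kappa\beta\eta}.$$

*Conclusion.* The values of $1/\eta$ are $1,2,4,\dots$, and every stage except possibly the last is complete. These values therefore sum to at most $\max\{1,48\kappa\beta W(\theta,x_{1:T})\}$. Summing (7) over the stages proves the theorem. ∎

With $\alpha=1/T$, the failure event adds at most $1$ to the expected loss. Since $1+\log_2(4N)\le\Gamma_N$, the upper bounds in Corollary 1 and Theorem 3 follow.

### A.3 Design numbers

For subsets of base arms, let $H_i$ be the squared Hellinger distance on base arm $i$. Independence gives $H(k)=1-\prod_{i\in k}(1-H_i)$, so
$$\max_{i\in k}H_i\le H(k)\le\sum_{i\in k}H_i.$$
For each base arm $i$ in use, let $k_i$ be a cheapest arm containing it. Then $H(k)/c(k)\le\sum_iH(k_i)/c(k_i)$ for every $k$. Choosing $k_i$ for a uniformly random $i$ gives (1) with $\kappa=n$.

For linear means, we use the Kiefer–Wolfowitz (1960) theorem. Every finite set $S\subset\mathbb R^n$ carries a distribution $\mu$ such that
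$$\max_{s\in S}(y^\top s)^2\le n\sum_s\mu(s)(y^\top s)^2\qquad\text{for all }y.$$
Apply it to the vectors $\phi(x,k)/\sqrt{c(k)}$ and sum over the $m+1$ coordinates of the mean. A mean difference $\Delta$ gives $H=1-e^{-|\Delta|^2/8}$. This lies between $|\Delta|^2/(m+9)$ and $|\Delta|^2/8$, because $|\Delta|^2\le m+1$. Thus (1) holds with $\kappa=n(m+9)/8$.

### A.4 Attributes and Hellinger distance

Suppose an attribute of two laws differs by $\Delta\in(0,1]$, and their squared Hellinger distance is $H$. The estimator yields a test between them whose two error probabilities sum to at most $4e^{-an\Delta^2/4}$. By Le Cam's inequality, this sum is at least $\frac12(1-H)^{2n}$. Letting $n\to\infty$,
$$H\ge1-e^{-a\Delta^2/8}\ge\frac{a\Delta^2}{8+a}=\frac{\Delta^2}{A}.$$

Given a scheme for $(\theta,x_{1:T})$, define
$$e_h(x,k)=\max_i|g_i^h(x,k)-g_i^\theta(x,k)|,\qquad J_t(h)=u_t\max_k\frac{e_h(x_t,k)^2}{c_t(k)},$$
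with $J_t=0$ if $u_t=0$. Then $J_t\le AI_t$. By (2), every decoy in the support of $w$ satisfies the first inequality below, and averaging gives the second:
$$\sum_{t\le\sigma}J_t(h)\le A,\qquad\sum_t\langle J_t\rangle_t\le A.\tag{8}$$

### A.5 The upper bound in Theorem 4

Fix a scheme. Rounds with $u_t\le1/T$ contribute at most $1$ to its value. Consider any other round, and drop $x_t$ from the notation.

*An optimistic arm.* Put $r(k)=c_t(k)/4$. Call arm $k$ *plausible for constraint $i$* if $g_i^\theta(k)\le\tau_i+r(k)$. Let $j$ be the least index such that some arm is plausible for all $i>j$. Among those arms, let $b$ minimize $g_j^\theta(k)-r(k)$. This is the rule of Multi-Con-LCB (Kagrecha et al., 2020), with confidence radii $r$.

Let an active decoy $h$ have benchmark $(j_h,y_h)$ and an optimal arm $k_h$. Call it a *deceiver* if $k_h$ is implausible for some constraint $i>j_h$.

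Suppose $h$ is not a deceiver. Then $j\le j_h$. For every $i>j$,
$$g_i^h(b)-\tau_i\le r(b)+e_h(b).$$
If $j<j_h$, this bounds all terms of (3), because $y_h>\tau_{j_h}$. If $j=j_h$, the choice of $b$ also gives
$$g_j^h(b)-y_h\le r(b)+e_h(b)+e_h(k_h)-r(k_h).$$
For every arm, $e_h\le r+e_h^2/(4r)=r+e_h^2/c_t$. In both cases, therefore,
$$\ell_h(b)\le\frac{c_t(b)}2+\frac{2J_t(h)}{u_t}.$$

Let $P_t$ be the $w$-mass of the active deceivers. Their losses are at most $1$, so averaging over active decoys gives
$$u_t\le c_t(b)\le\frac{4\langle J_t\rangle_t}{u_t}+2P_t.$$
If $P_t<u_t/4$, then $u_t^2\le8\langle J_t\rangle_t$. By (8) and Cauchy–Schwarz, such rounds contribute at most $\sqrt{8AT}$.

*Grouping the remaining rounds.* Assign to each deceiver a type $(i,\varepsilon,\delta)$. Here $i>j_h$ is a constraint for which $k_h$ is implausible, and $\varepsilon\le\delta$ are the powers of two with
$$\varepsilon\le r(k_h)<2\varepsilon,\qquad\delta\le g_i^\theta(k_h)-g_i^h(k_h)<2\delta.$$
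Let $u$ be the power of two with $u\le u_t<2u$. All three numbers lie in $(1/(8T),1]$, which contains at most $L=\log_2(16T)$ powers of two.

In each remaining round, some type has mass at least $u/(4mL^2)$. Group these rounds by $u$ and one such type. There are at most $mL^3$ groups. A group of $n$ rounds contributes at most $2nu$, and we bound $nu$ in three ways.

First, $u\le c_t(k_h)<8\varepsilon$, so $nu\le8T\varepsilon$.

Second, each deceiver of the chosen type has $J_t(h)\ge u\delta^2/(8\varepsilon)$. So (8) gives $nu^2\le32AmL^2\varepsilon/\delta^2$. Since $n\le T$,
$$nu\le17L\sqrt{Am}\ \frac{\sqrt{T\varepsilon}}{3\delta}.$$

Third, pick one such deceiver $h_t$ in each round of the group, and let $z_t=(x_t,k_{h_t})$. Every picked arm has cost below $8\varepsilon$ in its round. By (8),
$$\sum_{s\le t,\ s\in\text{group}}e_{h_t}(z_s)^2\le B:=\frac{8A\varepsilon}{u}.$$
The term $s=t$ shows that $B\ge\delta^2$. Keep each round independently with probability $\delta^2/B$. Then delete every kept round $t$ for which the sum over earlier kept rounds exceeds $5\delta^2$. By Markov's inequality, the expected number of survivors is at least $\frac45n\delta^2/B$.

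The survivors satisfy (4) with parameters $(\varepsilon,3\delta)$, since the last term of each sum in (4) is below $4\delta^2$. Hence
$$nu\le90A\,\frac{\varepsilon\,d(\varepsilon,3\delta)}{(3\delta)^2}.$$

Together, the three bounds give $nu\le90A\sqrt m\,L\,Q_T$. Summing over the groups and using $1+\sqrt{8AT}\le4\sqrt{AT}$ completes the proof. ∎

### A.6 Infinite classes

Consider the constrained loss. Suppose an infinite class splits into $N$ cells, and every model is within squared Hellinger distance $T^{-3}$ of its cell's representative at all $(x,k)$. Run ICW on the representatives, giving each the supremum of the losses in its cell. The $T$-round histories under a model and its representative differ by at most $\sqrt2/T$ in total variation. This adds at most $\sqrt2$ to the expected loss.

In A.4, replace $e_h$ by its supremum over the cell, which exceeds it by at most $\sqrt{AT^{-3}}$. Then (8) holds with $4A$ in place of $A$. In A.5, call a cell a deceiver if one of its members is, and use that member to define the type and the sequence (4). For any other cell, the bound on $\ell_h(b)$ holds for every member, and so for the supremum.

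The rest of the argument is unchanged. So the regret bound given by Corollary 1 and Theorem 4 holds with $4A$ in place of $A$, up to the additional $\sqrt2$.

## B Lower bounds

### B.1 The thinned environment

Fix a policy, a scheme for $(\theta,x_{1:T})$, and $\gamma\in(0,1]$. The environment goes through the positions $t=1,\dots,T$ in order, skipping those with $u_t=0$. At any other position, it computes the distribution $q_t$ that the policy would use if $x_t$ were presented next. It presents $x_t$ with probability
$$\rho_t=\frac{\gamma u_t}{\sum_kq_t(k)c_t(k)}\le1,$$
and otherwise skips it. Skipped positions use no round. Afterwards the environment fills the horizon with arbitrary contexts, whose nonnegative losses we ignore. This rule is the same under every model.

Whatever the policy does,
$$\rho_t\sum_kq_t(k)c_t(k)=\gamma u_t,\qquad\rho_tH_{\theta,h}(x_t,q_t)\le\gamma I_t(h).\tag{9}$$

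Let $D_t(h)$ be the likelihood ratio of $h$ to $\theta$ for the observations made before position $t$. For every nonnegative function $F$ of the skips, arms and observations before that position, $\mathbb E_hF\ge\mathbb E_\theta[D_t(h)F]$. Given this record, the conditional mean of $\sqrt{D_{t+1}(h)}$ under $\theta$ is
$$\sqrt{D_t(h)}\,\bigl(1-\rho_tH_{\theta,h}(x_t,q_t)\bigr).$$
By (9) and (2), every decoy of the scheme that is active at $t$ satisfies
$$\mathbb E_\theta\sqrt{D_t(h)}\ge\prod_{s<t}(1-\gamma I_s(h))\ge1-\gamma.$$
Since $\mathbb E_\theta D_t(h)\le1$, it follows that $\mathbb E_\theta(1-\sqrt{D_t(h)})^2\le2\gamma$. Let $\xi_t(h)=\mathbf 1\{D_t(h)<1/4\}$. Markov's inequality gives
$$\mathbb E_\theta\,\xi_t(h)\le8\gamma.\tag{10}$$

For $u_t>0$, define
$$\Xi_t=\max_k\frac{\langle\xi_t(h)\,\ell_h(x_t,k)\rangle_t}{c_t(k)}\in[0,1].$$
Then $\langle D_t(h)\ell_h(x_t,k)\rangle_t\ge\frac14(1-\Xi_t)c_t(k)$ for every arm.

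Draw the true model and its time $\sigma$ from $w$, and count losses only at positions $t\le\sigma$. By (9), the expected loss is at least
$$\sum_{t:\,u_t>0}\mathbb E_\theta\Bigl[\rho_t\sum_kq_t(k)\,\langle D_t(h)\ell_h(x_t,k)\rangle_t\Bigr]\ \ge\ \frac\gamma4\sum_{t:\,u_t>0}u_t\,(1-\mathbb E_\theta\Xi_t).\tag{11}$$
Some decoy has an expected loss at least as large as this average.

### B.2 Proof of Theorem 2

Bound the maximum in $\Xi_t$ by a sum. Then (10) gives $\mathbb E_\theta\Xi_t\le8\gamma K$. With $\gamma=1/(16K)$, the right side of (11) is at least $U/(128K)$. ∎

### B.3 Proof of Theorem 3

Fix a scheme of value $U$, and write $\bar e_t(k)=\langle e_h(x_t,k)\rangle_t$. Call a position with $u_t>0$ *regular* if $\bar e_t(k)+1/T\le c_t(k)/2$ for all $k$.

*Irregular positions carry little toll.* Those with $u_t\le4/T$ contribute at most $4$. At any other irregular position, some arm has $\bar e_t(k)>c_t(k)/4$. By Jensen's inequality,
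$$u_t^2\le u_tc_t(k)\le\frac{16u_t\,\bar e_t(k)^2}{c_t(k)}\le16\langle J_t\rangle_t.$$
By (8) and Cauchy–Schwarz, the irregular tolls sum to at most $4+4\sqrt{AT}\le8\sqrt{AT}$.

*Regular positions.* Let $\ell'_h(k)$ be the expression (3) at $x_t$, computed with the benchmark of $h$ but the attributes of $\theta$. Then $|\ell'_h(k)-\ell_h(x_t,k)|\le e_h(x_t,k)$.

List the active decoys in increasing lexicographic order of their benchmarks $(j,y)$. For every arm $k$, the value $\ell'_h(k)$ is nonincreasing along this list. Indeed, increasing $y$ cannot increase (3). Passing to a benchmark $(j',y')$ with $j'>j$ removes terms and replaces $\tau_{j'}$ by the larger number $y'$. So every set $\{\ell'_h(k)>s\}$ is an initial segment of the same list.

Let $w_1,w_2,\dots$ be the masses in this order, let $F_n=w_1+\dots+w_n$, and let $\xi_n$ be the corresponding values of $\xi_t$. Put
$$Z=\sum_n\frac{w_n\xi_n}{F_n+1/T}.$$
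By (10),
$$\mathbb E_\theta Z\le8\gamma\int_0^1\frac{ds}{s+1/T}=8\gamma\log(T+1).$$

Every initial segment satisfies $\sum_{r\le n}w_r\xi_r\le Z(F_n+1/T)$. Apply this to $\{\ell'_h(k)>s\}$ and integrate over $s\in[0,1]$ to obtain
$$\langle\xi_t(h)\ell'_h(k)\rangle_t\le Z\bigl(\langle\ell'_h(k)\rangle_t+1/T\bigr).$$
By regularity, for every $k$,
$$\langle\xi_t(h)\ell_h(x_t,k)\rangle_t\le\bar e_t(k)+Z\bigl(c_t(k)+\bar e_t(k)+1/T\bigr)\le\Bigl(\frac12+\frac32Z\Bigr)c_t(k).$$

Take $\gamma=1/(48\log(T+1))$. Then $\mathbb E_\theta\Xi_t\le3/4$ at every regular position. The right side of (11) is therefore at least $\frac\gamma{16}(U-8\sqrt{AT})$. Taking the supremum over schemes proves the lower bound. ∎

### B.4 The lower bound in Theorem 4

Fix $\varepsilon\le\delta$, and let $R$ be the minimum in the definition of $Q_T$. We may assume $R\ge1$. Then $d(\varepsilon,\delta)\ge1$, so $\varepsilon\le1$ and $R\le T$.

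Put $n=\lceil R\delta^2/\varepsilon\rceil\le d(\varepsilon,\delta)$. Since $R\delta^2/\varepsilon\le T/R$, we have $n\le T$ and $n\le2T/R$. Take a sequence (4) of length $n$. All its arms are "admit", because rejecting is always feasible. Repeat each of its contexts, in order, for a block of $\lfloor T/n\rfloor$ rounds.

Give mass $1/2$ to the decoy $(\theta,T)$. Give mass $1/(2n)$ to each $h_r$, active until the end of block $r$. In every block, admitting costs at least $\varepsilon/2$ and rejecting costs at least $1/(2n)$. The toll $u_t=R/(4T)$ is at most both costs. Leftover rounds get toll $0$.

Rejecting gives no evidence, and admitting has $H_{\theta,h}\le(g_1^h-g_1^\theta)^2/8$. So the sum in (2) is at most
$$\frac Tn\cdot\frac R{4T}\cdot\frac{\delta^2/8}{\varepsilon/2}\le1.$$
This is a scheme, and its value is $n\lfloor T/n\rfloor R/(4T)\ge R/8$. ∎

### B.5 Proof of Proposition 1

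*The first pair.* Take one context, $\Theta=[K]$ with $K\ge2$, the loss $\ell_h(k)=\mathbf 1\{k=h\}$, and $T\ge K^2$.

In one problem, a pull shows a uniformly random index other than $h$ with probability $1/K$. In the other, it shows $h$ with probability $\zeta=1/(K(K-1))$. Otherwise it shows a blank. In both problems, all distances between distinct models equal $\zeta$.

In the first problem, play uniformly until an index appears, and then play that index. The expected loss is at most $1$. In the second, under the uniform prior, every policy loses $1/K$ per round on average until $h$ appears. Its expected loss is at least
$$\frac{1-(1-\zeta)^T}{K\zeta}\ge\frac{K-1}2.$$

*The second pair.* Take $\Theta=\mathcal X=\mathbb F_2^n$, arms $0$ and $1$, the loss $\ell_h(x,k)=\mathbf 1\{k\ne h\cdot x\}$, and $T\ge n$.

In one problem, a pull shows $h$ with probability $1/2$ and a blank otherwise, so the minimax regret is at most $2$. In the other, it shows $(y,h\cdot y)$ for a fresh uniform $y\in\mathbb F_2^n$. In both problems, all distances between distinct models equal $1/2$.

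In the second problem, in each of the first $n$ rounds, present a context outside the span of the earlier vectors $y$. Under the uniform prior, the correct arm is then uniform given the history. The expected loss is at least $n/2=\frac12\log_2N$. ∎
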